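\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\head}[1]{\par\vspace{1.5ex}\noindent{\bf #1.}\ }
\newcommand{\bv}{\boldsymbol}
\newcommand{\hp}{\hat\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf\Large Posterior Moments of Mutual Information\\
from Two Extra Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior moments of mutual information tell how far a dependence
seen in a contingency table can be trusted. For Dirichlet posteriors,
Hutter and Zaffalon gave the mean exactly, and the second, third and
fourth central moments with error $O(n^{-3})$ for a sample of size $n$.
This paper gives a short proof of these formulas, error bounds included.
Evaluating the exact mean after one extra observation identifies the
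best linear predictor of mutual information. Evaluating it after two
yields the covariances of the prediction residual with all quadratic
functions. These two facts replace the third and fourth moment tensors
of the Dirichlet distribution, on which the original derivation rests.
The leading order formulas for incomplete samples are proved as well,
with a least squares problem taking the place of the matrix inversions.
\end{abstract}

\section{Introduction}

Let the counts $n_{ij}$ of an $r\times s$ table, with total $n$, be drawn
from a population with unknown chances $\pi_{ij}$. The mutual information
$I(\bv\pi)$ measures how strongly rows and columns are associated in that
population. Under a Dirichlet posterior for $\bv\pi$ it is a random
variable, whose distribution is approximated in practice by fitting a
curve to its first few moments.

These moments are the main result of Hutter and Zaffalon \cite{HZ05},
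whose complete-data part first appeared in \cite{Hut02}. Their method is
to expand $I$ about the posterior mean of $\bv\pi$ and to integrate term by
term. To reach order $n^{-2}$ they need all third and fourth mixed central
moments of $\bv\pi$, found by going through the patterns of coinciding
indices. These tensors must then be contracted with the first three
derivatives of $I$, a calculation of which only the outcome is printed.

Much of this labor is due to the correlation between the linear Taylor
term and the rest of the series. We avoid it by splitting off a different
linear term, with digamma functions in the place of logarithms.
Section~\ref{secMean} shows that what remains is \emph{exactly} uncorrelated
with every linear function of $\bv\pi$, and finds its covariance with every
quadratic one. Both facts are read off the formula for the mean.
Section~\ref{secHigh} deduces the second, third and fourth central moments,
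which completes the proof of the main result. No mixed moment of $\bv\pi$
beyond the second is evaluated, and no Gaussian approximation is used.
Section~\ref{secMiss} treats the extension to incomplete samples. The tail
asymptotics, the EM iteration and the experiments of \cite{HZ05} are separate
from the moment formulas and are not revisited.

Several earlier works are close to this one. The exact mean is due to
Wolpert and Wolf \cite{WW95} and to Hutter \cite{Hut02}, whose short argument
we repeat. Wolf and Wolpert \cite{WW94} also express the second moment
exactly, by infinite series from which the expansion is not readily
obtained. Archer, Park and Pillow \cite{APP14} compute two moments of the
entropy by size-biased sampling, a device related to adding observations.
Mart\'inez and Santib\'a\~nez \cite{MS23} study how one more observation changes
the posterior mean entropy under a Poisson--Dirichlet prior. Replacing a
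statistic by a projection is a classical idea \cite{Haj68}. The generating
function we use for linear forms is the Cifarelli--Regazzini, or
Markov--Krein, identity \cite{CR90}, with its known proof by Gamma variables
\cite{TVY01}. Our contribution is the residual identities
(\ref{orth}) and (\ref{quad}) and the derivation based on them.

\section{Expectation and Linear Part of Mutual Information}\label{secMean}

\head{Setup}
Fix $r,s\ge2$. Cells $(i,j)$ of the table are also denoted by single
letters $a,b$, and a $+$ in the place of an index denotes summation. Let
$\bv\pi$ have the Dirichlet density
$p(\bv\pi|\bv n)\propto\prod_a\pi_a^{n_a-1}$ on the simplex, where the real
numbers $n_a>0$ include the prior counts. Put $n:=n_{++}$,
$\hp_a:=n_a/n=E[\pi_a]$, $\Delta_a:=\pi_a-\hp_a$, and
$\av{x}:=\sum_a\hp_ax_a$ for any array $x$. We study
\[
  I:=\sum_{ij}\pi_{ij}\ln\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}} .
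\]
With the digamma function $\psi=\Gamma'/\Gamma$, define
\[
  l_{ij}:=\ln\frac{n_{ij}\,n}{n_{i+}n_{+j}},\qquad
  \lambda_{ij}:=\psi(n_{ij}+1)-\psi(n_{i+}+1)-\psi(n_{+j}+1)+\psi(n+1).
\]
Let $d:=(r-1)(s-1)$ and, as in \cite{HZ05},
\begin{gather*}
  J:=\av{l},\quad K:=\av{l^2},\quad L:=\av{l^3},\quad
  J_{ij}:=\hp_{ij}l_{ij},\quad
  P:=\sum_i\frac{J_{i+}^2}{\hp_{i+}}+\sum_j\frac{J_{+j}^2}{\hp_{+j}},\\
  M:=\sum_{ij}\Big(\frac1{\hp_{ij}}-\frac1{\hp_{i+}}-\frac1{\hp_{+j}}+1\Big)J_{ij},
  \qquad
  Q:=1-\sum_{ij}\frac{\hp_{ij}^2}{\hp_{i+}\hp_{+j}} .
\end{gather*}

\head{The formulas of Hutter and Zaffalon}
The result to be proved is
\begin{align}
  E[I]&=\av{\lambda}=J+\frac{d}{2(n+1)}+O(n^{-2}),\label{m1}\\
  \Var[I]&=\frac{K-J^2}{n+1}+\frac{M+d(\frac12-J)-Q}{(n+1)(n+2)}
     +O(n^{-3}),\label{m2}\\
  E[(I-E[I])^3]&=\frac2{n^2}[2J^3-3KJ+L]+\frac3{n^2}[K+J^2-P]
     +O(n^{-3}),\label{m3}\\
  E[(I-E[I])^4]&=\frac3{n^2}[K-J^2]^2+O(n^{-3}).\label{m4}
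\end{align}
Exact identities hold for all positive counts. Error terms refer to
$n\to\infty$ and are uniform over all tables with $\min_a\hp_a\ge\eps$, for any
fixed $\eps>0$. This includes the regime of \cite{HZ05}, where the
frequencies are treated as constants.\footnote{The bounds cannot be uniform
over all tables: if $n_{11}\to0$ while the other counts stay fixed, then
$M\to-\infty$, whereas $\Var[I]$, $J$, $K$ and $Q$ stay bounded.}

\head{The exact mean}
Call the cells, the rows, the columns and the whole table \emph{blocks}. A
block $B$ has sign $\sigma_B=-1$ if it is a row or a column, and $\sigma_B=+1$
otherwise. Write $x_B:=\sum_{a\in B}x_a$. Every cell lies in two blocks of
each sign, so
\begin{equation}\label{cancel}
  \sum_B\sigma_Bx_B=0\quad\text{for every array }x .
\end{equation}
In this notation $I=\sum_B\sigma_B\pi_B\ln\pi_B$ and
$\lambda_a=\sum_{B\ni a}\sigma_B\psi(n_B+1)$. The variable $\pi_B$ is
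Beta$(n_B,n-n_B)$, or constant for the whole table, and in both cases
$E[\pi_B^t]=\frac{\Gamma(n_B+t)\Gamma(n)}{\Gamma(n_B)\Gamma(n+t)}$.
Differentiation at $t=1$ gives
$E[\pi_B\ln\pi_B]=\frac{n_B}n[\psi(n_B+1)-\psi(n+1)]$. In the signed sum the
terms with $\psi(n+1)$ cancel by (\ref{cancel}), leaving
\begin{equation}\label{mean}
  E[I]=\frac1n\sum_B\sigma_B\,n_B\,\psi(n_B+1)=\av\lambda .
\end{equation}

\head{Two extra observations}
Split the centered mutual information into a linear part and a residual:
\[
  I-E[I]=U+R,\qquad U:=\sum_a\lambda_a\Delta_a,\qquad
  R:=I-\sum_a\lambda_a\pi_a .
\]
Now imagine $k\le2$ further observations, $k_a$ of them in cell $a$. Let
$E_{\bv k}$ be the expectation under $p(\bv\pi|\bv n+\bv k)$. The function $R$ is
kept as it is, with the old coefficients $\lambda_a$. By the form of the
Dirichlet density,
\[
  E\Big[R\prod_a\pi_a^{k_a}\Big]
  =E\Big[\prod_a\pi_a^{k_a}\Big]\,E_{\bv k}[R],
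\]
and (\ref{mean}), applied to the new counts, gives
\[
  E_{\bv k}[R]=\frac1{n+k}\sum_B\sigma_B\,
  (n_B+k_B)\big[\psi(n_B+k_B+1)-\psi(n_B+1)\big].
\]
Since $\psi(z+1)=\psi(z)+1/z$, the factor multiplying $\sigma_B$ equals $k_B$
when $k_B$ is $0$ or $1$, and equals $k_B+\frac1{n_B+1}$ when $k_B=2$. The
terms $k_B$ cancel by (\ref{cancel}). So \emph{only blocks that receive two
observations contribute}. For $k=0$ and $k=1$ this means
\begin{equation}\label{orth}
  E[R]=0,\qquad E[\pi_aR]=0 .
\end{equation}
Thus $R$ is orthogonal to all affine functions of $\bv\pi$, that is,
$\sum_a\lambda_a\pi_a$ is the best linear predictor of $I$. For observations in
cells $a$ and $b$, equal or not, it means
\begin{equation}\label{quad}
  E[\Delta_a\Delta_bR]=E[\pi_a\pi_bR]
  =\frac{E[\pi_a\pi_b]}{n+2}\sum_{B\ni a,b}\frac{\sigma_B}{n_B+1}.
\end{equation}

\head{Moments of the linear part}
Put $u_a:=\lambda_a-\av\lambda$, so that $U=\sum_au_a\pi_a$ and $\av u=0$. We use
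the standard representation $\pi_a=G_a/S$, where the $G_a$ are independent
Gamma variables of shape $n_a$ and scale $1$. Their sum $S$ is Gamma of
shape $n$ and is independent of $\bv\pi$. As $SU=\sum_au_aG_a$, for small $t$
\[
  \sum_{k\ge0}\frac{\Gamma(n+k)}{\Gamma(n)}E[U^k]\frac{t^k}{k!}
  =E[e^{tSU}]=\prod_a(1-tu_a)^{-n_a}
  =\exp\Big(n\sum_{k\ge2}\av{u^k}\frac{t^k}k\Big).
\]
Comparing coefficients,
\begin{equation}\label{Umom}
  E[U^2]=\frac{\av{u^2}}{n+1},\quad
  E[U^3]=\frac{2\av{u^3}}{(n+1)(n+2)},\quad
  E[U^4]=\frac{3n\av{u^2}^2+6\av{u^4}}{(n+1)(n+2)(n+3)} .
\end{equation}
The exponent above starts at $t^2$, so the coefficient of $t^k$ contains at
most $\lfloor k/2\rfloor$ factors $n$. Hence
$E[U^k]=O(n^{-\lceil k/2\rceil})$, and this holds with any bounded array in the
place of $\lambda$. By polarization, a monomial of degree $k$ is a fixed linear
combination of $k$th powers of linear forms. Therefore
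\begin{equation}\label{order}
  E[\Delta_{a_1}\cdots\Delta_{a_k}]=O(n^{-\lceil k/2\rceil}),\qquad
  E[|\bv\Delta|^k]=O(n^{-k/2}),
\end{equation}
where $|\cdot|$ is the Euclidean norm. The second bound follows from the
first for even $k$, and then by Cauchy--Schwarz for odd $k$.

\section{Variance and Higher Moments}\label{secHigh}

\head{Large sample form of the exact expressions}
Let $H_{ab}:=\sum_{B\ni a,b}\sigma_B/\hp_B$. Its diagonal $h_a:=H_{aa}$ satisfies
$\av h=\sum_B\sigma_B=d$ and $\av{hl}=M$. The expansion
$\psi(z+1)=\ln z+\frac1{2z}+O(z^{-2})$ \cite[\S6.3]{AS74} gives
$\lambda_a=l_a+h_a/(2n)+O(n^{-2})$. Averaging this completes (\ref{m1}). It also
shows that
\begin{equation}\label{uexp}
  \av{u^2}=K-J^2+\frac{M-dJ}n+O(n^{-2}),\qquad
  \av{u^3}=L-3KJ+2J^3+O(n^{-1}).
\end{equation}
Since $E[\pi_a\pi_b]=\hp_a\hp_b+O(n^{-1})$ by (\ref{order}), identity
(\ref{quad}) becomes
\begin{equation}\label{key}
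  E[\Delta_a\Delta_bR]=n^{-2}\,\hp_a\hp_bH_{ab}+O(n^{-3}).
\end{equation}

\head{Negligible terms}
Uniformly in $x\in[0,1]$ and $y\in[\eps,1]$,
\[
  x\ln x=x\ln y+(x-y)+\frac{(x-y)^2}{2y}-\frac{(x-y)^3}{6y^2}+O((x-y)^4).
\]
This is Taylor's theorem if $|x-y|\le\eps/2$, and otherwise it holds because
all terms are bounded. Take $x=\pi_B$, $y=\hp_B$ and form the signed sum.
By (\ref{cancel}) we obtain, on the entire simplex,
\begin{equation}\label{taylor}
  R=\av{l-\lambda}+\sum_a(l_a-\lambda_a)\Delta_a
   +\frac12\sum_{ab}H_{ab}\Delta_a\Delta_b+C(\bv\Delta)+O(|\bv\Delta|^4).
\end{equation}
Here $l_a-\lambda_a=O(n^{-1})$, and all we need to know about $C$ is that it is
a cubic form with bounded coefficients.

Give weight $1$ to each factor $\Delta_a$ or $|\bv\Delta|$, and weight $2$ to
each coefficient $O(n^{-1})$. Then $U$ has weight $1$, and the five terms of
(\ref{taylor}) have weights $2,3,2,3,4$. By (\ref{order}), a product of such
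terms has expectation $O(n^{-3})$ if its weight is at least $6$, or if it is
a polynomial of weight $5$. Only products of these two kinds arise on
multiplying out
\[
  R\cdot\big(C(\bv\Delta)+O(|\bv\Delta|^4)\big),\qquad UR^2,\qquad R^3,\qquad
  U^{4-k}R^k\quad(1\le k\le4).
\]
So each of these has expectation $O(n^{-3})$.

\head{Variance}
By (\ref{orth}), $\Var[I]=E[U^2]+E[R^2]$. Multiply (\ref{taylor}) by $R$ and
take expectations. The first two terms vanish by (\ref{orth}), the last two
are negligible, and the middle one is given by (\ref{key}). Up to
$O(n^{-3})$,
\[
  E[R^2]=\frac1{2n^2}\sum_{ab}\hp_a\hp_bH_{ab}^2
  =\frac1{2n^2}\sum_{B,B'}\sigma_B\sigma_{B'}
     \frac{\hp_{B\cap B'}^2}{\hp_B\,\hp_{B'}} .
\]
Each of the four types of block partitions the table. For $B\subseteq B'$
the fraction is $\hp_B/\hp_{B'}$. So when one partition refines another, the
fractions add up to the number of blocks in the coarser one. The only other
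case is rows against columns, where they add up to $1-Q$ by definition.
With signs, the contributions are
\[
\begin{array}{l|cccc|c}
   &\text{cells}&\text{rows}&\text{columns}&\text{table}&\text{sum}\\\hline
 \text{cells}  & rs & -r  & -s  & 1  & d\\
 \text{rows}   & -r & r   & 1-Q & -1 & -Q\\
 \text{columns}& -s & 1-Q & s   & -1 & -Q\\
 \text{table}  & 1  & -1  & -1  & 1  & 0
\end{array}
\]
and hence $E[R^2]=(d/2-Q)/n^2+O(n^{-3})$. With (\ref{Umom}) and (\ref{uexp}),
\[
  \Var[I]=\frac{K-J^2}{n+1}+\frac{M-dJ}{n(n+1)}+\frac{d/2-Q}{n^2}+O(n^{-3}).
\]
Changing the last two denominators to $(n+1)(n+2)$ costs $O(n^{-3})$ and
gives (\ref{m2}).

\head{Skewness and kurtosis}
Dropping negligible terms, the third central moment is
$E[U^3]+3E[U^2R]+O(n^{-3})$. By (\ref{Umom}) and (\ref{uexp}), $E[U^3]$ is the
first term of (\ref{m3}) up to $O(n^{-3})$. By (\ref{key}) and
$\lambda_a=l_a+O(n^{-1})$, to the same accuracy
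\[
  E[U^2R]=\frac1{n^2}\sum_{ab}J_aJ_bH_{ab}
  =\frac1{n^2}\sum_B\sigma_B\frac{J_B^2}{\hp_B}
  =\frac{K-P+J^2}{n^2}.
\]
This proves (\ref{m3}). The fourth central moment is $E[U^4]+O(n^{-3})$, so
(\ref{m4}) follows from (\ref{Umom}) and (\ref{uexp}). The proof of
(\ref{m1})--(\ref{m4}) is complete.\hfill$\square$

\medskip
In particular, if $K-J^2$ stays away from zero, the skewness is
$O(n^{-1/2})$ and the kurtosis is $3+O(n^{-1})$. Formulas
(\ref{m1})--(\ref{m4}) themselves need no such condition.

\section{Extension to Missing Data}\label{secMiss}

With incomplete units the posterior is no longer Dirichlet, and
\cite{HZ05} give the mean and variance to leading order only. Like them we
use a Gaussian approximation. We bound its error by the usual parity
argument of Laplace's method (cf.\ \cite{TK86}).

\head{Setup}
Let $n_{i?}$ and $n_{?j}$ count the units of which only the row, or only the
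column, is known, and let $n$ be the number of all units. Set
$m(B):=n_{ij},\,n_{i?},\,n_{?j},\,0$ for a cell, a row, a column and the whole
table, respectively. If data are missing at random and the prior is uniform,
the posterior density is proportional to $e^{F}$, where
\[
  F(\bv\pi):=\sum_Bm(B)\ln\pi_B .
\]
We again assume $n_{ij}\ge\eps n$. The second derivative of $F$ in direction
$\bv v$ is $-\sum_Bm(B)v_B^2/\pi_B^2\le-\eps n|\bv v|^2$, and $F\to-\infty$ at the
boundary. So $F$ has exactly one stationary point on the simplex, its
maximum, which we now call $\hat{\bv\pi}$. The Lagrange condition is the EM
equation
\begin{equation}\label{EM}
  n\hp_{ij}=n_{ij}+n_{i?}\frac{\hp_{ij}}{\hp_{i+}}
                  +n_{?j}\frac{\hp_{ij}}{\hp_{+j}},
\end{equation}
which shows that $\hp_{ij}\ge\eps$. Put $\bv\Delta:=\bv\pi-\hat{\bv\pi}$ and
$l_{ij}:=\ln\frac{\hp_{ij}}{\hp_{i+}\hp_{+j}}$. The Hessian of $-F$ at
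$\hat{\bv\pi}$ is
\[
  A_{ab}=n\sum_{B\ni a,b}\frac1{\rho(B)},\qquad
  \rho(B):=\frac{n\hp_B^2}{m(B)}\in(0,\infty],
\]
and its eigenvalues lie between $\eps n$ and $O(n)$. We write
$\rho_{ij},\rho_{i?},\rho_{?j}$ for the values of $\rho$ on cells, rows and
columns. Any other fixed Dirichlet prior shifts the $n_{ij}$ by $O(1)$. By
strong concavity this moves $\hat{\bv\pi}$ and $\bv A/n$ by $O(n^{-1})$, which
does not affect the results below.

\head{Mean and variance}
On the hyperplane $\Delta_{++}=0$, compare
$w:=e^{F(\hat{\bv\pi}+\bv\Delta)-F(\hat{\bv\pi})}$, set to zero outside the simplex,
with $g:=e^{-\bv\Delta^T\bv A\bv\Delta/2}$. Both are at most
$e^{-\eps n|\bv\Delta|^2/2}$. For $|\bv\Delta|\le\eps/2$, Taylor's theorem gives
$\ln w-\ln g=nC_1(\bv\Delta)+O(n|\bv\Delta|^4)$, where $C_1$ is a cubic form with
bounded coefficients. From $|e^x-e^y(1+x-y)|\le(x-y)^2e^{\max(x,y)}$ we get
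\[
  w=g\,(1+nC_1)+O\big((n|\bv\Delta|^4+n^2|\bv\Delta|^6)\,
     e^{-\eps n|\bv\Delta|^2/2}\big).
\]
This also holds for $|\bv\Delta|>\eps/2$, where the error term dominates the
others. Let $\bv Z$ be the Gaussian vector on the hyperplane with density
proportional to $g$, and let $f$ be a monomial of degree $k$. Integrating, and
rescaling $\bv\Delta$ by $\sqrt n$ in the error term, we find
\[
  \frac{\int fw}{\int g}=E[f(\bv Z)]+nE[f(\bv Z)C_1(\bv Z)]+O(n^{-k/2-1}).
\]
For even $k$ the second term vanishes by symmetry. In particular
$\int w/\int g=1+O(n^{-1})$. For odd $k$ the first term vanishes and the second
is $O(n^{-(k+1)/2})$. Thus (\ref{order}) remains valid, and
$\Cov[\bv\pi]=\Cov[\bv Z]+O(n^{-2})$. Now $\bv Z$ is an $N(0,\bv A^{-1})$ vector
conditioned on $\bv e^T\bv Z=0$, where $\bv e$ is the vector of ones. Hence
\[
  \Cov[\bv\pi]=\bv A^{-1}
   -\frac{\bv A^{-1}\bv e\bv e^T\bv A^{-1}}{\bv e^T\bv A^{-1}\bv e}+O(n^{-2}).
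\]
By the expansion of $x\ln x$ in Section~\ref{secHigh}, the difference
$I-I(\hat{\bv\pi})$ is $\bv l^T\bv\Delta+O(|\bv\Delta|^2)$, and its square is
$(\bv l^T\bv\Delta)^2$ plus a cubic form plus $O(|\bv\Delta|^4)$. So (\ref{order})
yields
\begin{equation}\label{miss}
  E[I]=I(\hat{\bv\pi})+O(n^{-1}),\qquad
  \Var[I]=\bv l^T\bv A^{-1}\bv l
   -\frac{(\bv l^T\bv A^{-1}\bv e)^2}{\bv e^T\bv A^{-1}\bv e}+O(n^{-2}).
\end{equation}

\head{Evaluation by least squares}
The leading term of this variance is the minimum of $\bv v^T\bv A^{-1}\bv v$ over
the vectors $\bv v=\bv l-t\bv e$ with real $t$. Write $\bv A=n\bv T\bv T^T$, where
$T_{aB}:=\rho(B)^{-1/2}$ for $a\in B$ and $T_{aB}:=0$ otherwise. The shortest
solution $\bv z$ of $\bv T\bv z=\bv v$ has squared length
$\bv v^T(\bv T\bv T^T)^{-1}\bv v$. Denote the row and column entries of a solution
by $\sqrt{\rho_{i?}}\,x_i$ and $\sqrt{\rho_{?j}}\,y_j$. They determine its cell
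entries, and so
\begin{equation}\label{ls}
  \Var[I]=\frac1n\min_{t,\bv x,\bv y}\Big[\sum_{ij}\rho_{ij}(l_{ij}-t-x_i-y_j)^2
  +\sum_i\rho_{i?}x_i^2+\sum_j\rho_{?j}y_j^2\Big]+O(n^{-2}),
\end{equation}
where variables of infinite weight are omitted. Each $x_i$ can be eliminated
on its own, which leaves a quadratic in at most $s+1$ variables. Given
$\hat{\bv\pi}$, the cost is therefore $O(rs^2+s^3)$, as in \cite{HZ05}.

\head{One variable always observed}
If all $n_{?j}=0$, then (\ref{EM}) is solved by
$\hp_{ij}=\frac{n_{i+}+n_{i?}}n\cdot\frac{n_{ij}}{n_{i+}}$, and there are no $y_j$
in (\ref{ls}). Let $\rho_{i+}:=\sum_j\rho_{ij}$,
$\tilde J_{i+}:=\sum_j\rho_{ij}l_{ij}$ and
$\tilde Q_{i?}:=(1+\rho_{i+}/\rho_{i?})^{-1}$. The best $x_i$ is
$(\tilde J_{i+}-t\rho_{i+})/(\rho_{i+}+\rho_{i?})$. It turns the bracket into
$\tilde K-\tilde P-2t\tilde J+t^2\tilde Q$, where
\[
  \tilde K:=\sum_{ij}\rho_{ij}l_{ij}^2,\quad
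  \tilde P:=\sum_i\frac{\tilde J_{i+}^2}{\rho_{i+}+\rho_{i?}},\quad
  \tilde J:=\sum_i\tilde J_{i+}\tilde Q_{i?},\quad
  \tilde Q:=\sum_i\rho_{i+}\tilde Q_{i?}.
\]
Minimizing over $t$ gives the closed form of \cite{HZ05}, computable in time
$O(rs)$:
\[
  \Var[I]=\frac1n\big[\tilde K-\tilde J^2/\tilde Q-\tilde P\big]+O(n^{-2}).
\]

\section{Conclusions}

The complete-data formulas of Hutter and Zaffalon follow from the exact
mean, evaluated after at most two extra observations, together with the
moments of a linear form. The derivation also explains the second order term
of the variance. The part $M-dJ$ is the effect of replacing logarithms by
digamma functions in the linear predictor, and the part $d/2-Q$ is the
variance that no linear predictor captures. As a by-product, (\ref{orth}) and
(\ref{Umom}) give
\[
  \Var[I]\ \ge\ \frac{\av{\lambda^2}-\av\lambda^2}{n+1}
\]
for every Dirichlet posterior. This bound takes time $O(rs)$ to compute and
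holds however small the counts are.

\begin{thebibliography}{WW95}\small

\bibitem[APP14]{APP14}
E.~Archer, I.~M. Park, and J.~W. Pillow.
Bayesian entropy estimation for countable discrete distributions.
\emph{Journal of Machine Learning Research}, 15:2833--2868, 2014.
arXiv:1302.0328.

\bibitem[AS74]{AS74}
M.~Abramowitz and I.~A. Stegun, editors.
\emph{Handbook of Mathematical Functions}. Dover, 1974.

\bibitem[CR90]{CR90}
D.~M. Cifarelli and E.~Regazzini.
Distribution functions of means of a Dirichlet process.
\emph{Annals of Statistics}, 18:429--442, 1990.

\bibitem[H\'aj68]{Haj68}
J.~H\'ajek.
Asymptotic normality of simple linear rank statistics under alternatives.
\emph{Annals of Mathematical Statistics}, 39:325--346, 1968.

\bibitem[Hut02]{Hut02}
M.~Hutter. Distribution of mutual information.
In \emph{Advances in Neural Information Processing Systems 14}.
MIT Press, 2002. arXiv:cs/0112019.

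\bibitem[HZ05]{HZ05}
M.~Hutter and M.~Zaffalon.
Distribution of mutual information from complete and incomplete data.
\emph{Computational Statistics \& Data Analysis}, 48:633--657, 2005.
arXiv:cs/0403025.

\bibitem[MS23]{MS23}
S.~Mart\'inez and J.~Santib\'a\~nez.
One step entropy variation in sequential sampling of species for the
Poisson--Dirichlet process. arXiv:2301.13700, 2023.

\bibitem[TK86]{TK86}
L.~Tierney and J.~B. Kadane.
Accurate approximations for posterior moments and marginal densities.
\emph{Journal of the American Statistical Association}, 81:82--86, 1986.

\bibitem[TVY01]{TVY01}
N.~Tsilevich, A.~Vershik, and M.~Yor.
A new proof of the Markov--Krein identity for distributions of means of
Dirichlet processes. MSRI preprint 2001-023, 2001.

\bibitem[WW94]{WW94}
D.~R. Wolf and D.~H. Wolpert.
Estimating functions of probability distributions from a finite set of
samples, part II: Bayes estimators for mutual information, chi-squared,
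covariance, and other statistics. arXiv:comp-gas/9403002, 1994.

\bibitem[WW95]{WW95}
D.~H. Wolpert and D.~R. Wolf.
Estimating functions of probability distributions from a finite set of
samples. \emph{Physical Review E}, 52:6841--6854, 1995.

\end{thebibliography}
\end{document}
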